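# On Derandomizing Max-Min Fair Stochastic Allocations: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which utility functions a lottery over allocations of many small goods can be replaced by a single allocation at little cost. A utility function is *2-substitutes* if, whenever exactly two bundles are demanded at some prices, they differ in at most two goods. This class contains gross substitutes and pairwise complements, and exact welfare maximization over it is intractable.

Suppose that $n$ agents have 2-substitutes utilities with marginal values at most $\mu$, and that a lottery gives each agent at most $k$ goods in expectation. For every $\varepsilon\in(0,1]$, we show that some deterministic allocation gives every agent her expected utility up to $\mu(\varepsilon k+O(\varepsilon^{-9}\ln 7n))$. For fixed $\varepsilon$, local search finds it in polynomial time. Conversely, copies of any function outside the class, together with additive terms, yield two-agent markets in which the loss is linear in the number of goods. Our main tool also gives a polynomial-time approximation scheme for weighted matroid parity in general matroids.

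## Introduction

Kawase and Sumita (2020) showed that a max-min fair lottery over allocations can be computed whenever utilitarian welfare can be maximized. Such a lottery is fair in expectation, but each of its outcomes may be very unfair. With a single good this is unavoidable. With many goods, each of small value, one would hope to divide the goods instead of tossing a coin.

For additive utilities this hope is justified, because a lottery amounts to a fractional allocation, which can be rounded. Kawase and Sumita point out that this identification fails for general utilities. Their observation raises the following question.

> For which utility functions does the advantage of lotteries over deterministic allocations become negligible when goods are many and small?

We answer it for every class of utility functions that is closed under direct sums and under adding additive functions. The advantage is negligible exactly when an indifference between just two bundles never involves three or more goods. The condition permits complementarities. It also permits markets in which fractional allocations promise much more than any lottery can deliver, so rounding them cannot prove the result.

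Throughout, agents are risk neutral, there are no externalities, and utilities are monotone and normalized. In algorithmic statements, all data are rational and utilities are given by value oracles.

### Related Work

For additive utilities, Bezáková and Dani (2005) rounded fractional allocations with a loss of one good per agent, following Lenstra, Shmoys, and Tardos (1990). Budish et al. (2013) obtained such a guarantee for every outcome of a lottery.

The closest earlier work is by Chekuri, Vondrák, and Zenklusen (2011). They round points of matroid intersection polytopes, and of matching polytopes, with a small loss in expectation and Chernoff-type concentration. This gives guarantees of our kind when all utilities are matroid-additive, or when all are defined by matchings. We use their idea of moving between solutions by small random steps. Recent work on rounding under such hard constraints includes Bérczi et al. (2026) and the preprint arXiv:2612.47190. We do not try to improve the bounds in these special cases.

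A market that mixes the two kinds of utilities contains the matroid parity problem, which requires exponentially many oracle queries (Jensen and Korte 1982). Lee, Sviridenko, and Vondrák (2013) gave an approximation scheme for its unweighted version by local search and left the weighted version open. Soto (2014) gave a weighted scheme for strongly base orderable matroids, and Iwata and Kobayashi (2022) solved the weighted linear case exactly. We know of no earlier weighted scheme for general matroids.

Our class is a demand type in the sense of Baldwin and Klemperer (2019). It is essentially the case $\Delta=2$ of the $\Delta$-substitutes of Nguyen and Vohra (2024). Lemma 1(d) below is an analogue of the composition theorems for delta-matroids (Bouchet and Cunningham 1995) and for M-convex functions on jump systems (Kobayashi, Murota, and Tanaka 2007).

### Our Results

Let $m$ be the number of goods and let $\mu$ bound the marginal values.

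1. Every function that is not 2-substitutes generates two-agent markets with bounded $\mu$ in which the best lottery beats the best allocation by $\Omega(m)$ (Theorem 1).
2. For a 2-substitutes function whose variables are tied in pairs, a solution that no small change improves is nearly optimal (Theorem 2). This is the main technical result.
3. In 2-substitutes markets, every lottery can be derandomized with a small additive loss for each agent (Theorem 3). In particular, the best lottery beats the best allocation by only $O(\mu m^{9/10}(\ln 7m)^{1/10})$. Together with Theorem 1, this gives the dichotomy (Corollary 1).
4. Weighted matroid parity has a polynomial-time approximation scheme in the independence oracle model (Corollary 2).

## Preliminaries

A market consists of a set $N$ of $n$ agents, a set $E$ of $m$ goods, and utility functions $u_i:2^E\to\mathbb R_+$. An *allocation* $\mathbf X=(X_i)_{i\in N}$ is a list of disjoint subsets of $E$. A *stochastic allocation*, or lottery, is a distribution $p$ over allocations. We compare

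$$\mathrm{OPT}_{\rm sto}=\max_p\min_{i\in N}\mathbb E_{\mathbf X\sim p}[u_i(X_i)]\quad\text{and}\quad \mathrm{OPT}_{\rm det}=\max_{\mathbf X}\min_{i\in N}u_i(X_i).$$

We write $\mu_i>0$ for a given upper bound on the marginal values $u_i(S\cup\{e\})-u_i(S)$, and $\mu=\max_i\mu_i$. For a vector $\pi$, let $\pi(S)=\sum_{e\in S}\pi_e$. We identify sets with their 0/1 vectors. A *direct sum* is a sum of functions of disjoint sets of variables.

### Classes of Utility Functions

Let $f:2^Q\to\mathbb R$ be any function, not necessarily monotone. A set is *demanded* at prices $\pi\in\mathbb R^Q$ if it maximizes $f(S)-\pi(S)$.

**Definition 1.** The function $f$ is *2-substitutes* if $|A\triangle B|\le2$ whenever the sets demanded at some $\pi\in\mathbb R^Q$ are exactly $A$ and $B$.

Every gross-substitutes function (Kelso and Crawford 1982) has this property. Indeed, if $|A\setminus B|\ge2$, then a slight increase in the price of one good of $A\setminus B$ removes another from demand. In particular, *matroid-additive* functions, which give the maximum weight of an independent subset, are 2-substitutes. So is every function of two goods.

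**Lemma 1.** The following operations preserve the 2-substitutes property:

- (a) adding an affine function, or multiplying by a nonnegative number;
- (b) fixing a variable, or replacing a variable $x$ by $1-x$;
- (c) taking a direct sum;
- (d) *closing* two variables, that is, passing from $f(S,a,b)$ to $\max\{f(S,0,0),f(S,1,1)\}$.

*Proof.* Parts (a) and (b) follow by changing prices, where a price of large absolute value fixes a variable. The zero function is 2-substitutes. In (c), the family of demanded sets is a product, so if it has two members then one factor is a singleton.

For (d), write $f_{ab}(S)=f(S,a,b)$. Suppose that exactly two sets $A,B$ are demanded at $\pi$ under $\max\{f_{00},f_{11}\}$. If one of $f_{00},f_{11}$ attains the optimum at both sets, we are done by (b). Otherwise we may assume that $A$ is the only set demanded under $f_{00}$, and $B$ is the only one under $f_{11}$. Perturb $\pi$ so that this remains true and a unique set $T$ is demanded under $f_{10}$.

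Fix $b=0$ and price $a$ so that exactly $(A,0)$ and $(T,1)$ are demanded. This shows $|A\triangle T|\le1$. Fixing $a=1$ and pricing $b$ similarly shows $|T\triangle B|\le1$. $\square$

**Lemma 2.** Let $f$ be 2-substitutes and $\pi\in\mathbb R^Q$. If $f(T)\le f(\emptyset)+\pi(T)$ holds whenever $|T|\le2$, then it holds for all $T$.

*Proof.* We may assume $\pi=0$ and $f(\emptyset)=0$. Suppose that $\theta=\max_{T\ne\emptyset}f(T)/|T|$ is positive. At the uniform price $\theta$, both $\emptyset$ and some nonempty set are demanded. Hence the convex hull of the demanded sets has an edge from $\emptyset$ to some $T$. A small price perturbation makes exactly these two sets demanded. Thus $|T|\le2$ and $f(T)=\theta|T|>0$, a contradiction. $\square$

**Example 1.** Let the goods form $r$ triples, and let there be three agents. Agent $i$ gains 1 from each triple in which she holds both goods other than the $i$th. These utilities are 2-substitutes by Lemma 1(c). Promising each agent all the goods she wants with probability $1/2$ uses each good once in expectation and gives everyone $r/2$. However, $\mathrm{OPT}_{\rm sto}=r/3$, since each triple serves at most one agent.

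**Example 2.** Let the goods be the elements of a matroid, partitioned into $r$ pairs. The utility of agent 1 is the rank function, and agent 2 counts the complete pairs she holds. The maximum total utility is $r$ plus the largest number of pairs whose union is independent. Thus welfare maximization for two 2-substitutes agents contains matroid parity.

## Linear Gap outside 2-Substitutes

We begin with the easier direction. An indifference involving three or more goods can be wired into an expander, which makes every compromise wasteful.

**Theorem 1.** Let $u$ be a utility function that is not 2-substitutes. There are constants $\delta,\mu>0$ and two-agent markets with arbitrarily large $m$ such that:

- each utility is a direct sum of copies of $u$ plus a nonnegative additive function;
- all marginal values are at most $\mu$;
- $\mathrm{OPT}_{\rm det}\le\mathrm{OPT}_{\rm sto}-\delta m$.

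*Proof.* Let $E_0$ be the ground set of $u$. Suppose that exactly $A$ and $B$ are demanded at $\pi$, where $Q=A\triangle B$ has $r\ge3$ elements and $A\not\subseteq B$. Let $M$ be the maximum of $u-\pi$. Choose $\zeta>0$ such that $u(S)-\pi(S)\le M-\zeta$ for all $S\ne A,B$. Choose $c\in\mathbb R_+^{E_0}$ with $c\ge\pi$ and $\Delta:=c(A)-c(B)>0$.

There are $h>0$ and arbitrarily large $r$-regular bipartite graphs in which every set $S$ of at most half the vertices has at least $h|S|$ outgoing edges (e.g., Marcus, Spielman, and Srivastava 2015). Take one with sides $V_1,V_2$ of size $\nu$, and properly color its edges by $Q$ using König's theorem.

Every edge is a good, which serves at both endpoints as the copy of its color. Every vertex also has private copies of the elements of $E_0\setminus Q$. Each good inherits its $c$-value. For a bundle $X$, let $X|v\subseteq E_0$ consist of the elements whose copy at $v$ lies in $X$. Define

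$$u_i(X)=\sum_{v\in V_i}\bigl(u(X|v)-\pi(X|v)\bigr)+c(X).$$

These utilities have the stated form, and their marginal values are bounded by some $\mu$ independent of $\nu$.

By monotonicity, it suffices to consider allocations of all the goods. Say that $v\in V_1$ has type I if $X_1|v=A$, and type II if $X_1|v=B$. Say that $v\in V_2$ has type I if $X_2|v=B$, and type II if $X_2|v=A$. All other vertices are *bad*.

Each element of $Q$ lies in exactly one of $A,B$. Hence no edge joins the two types, and for each type there is a unique *pure* allocation in which all vertices have that type. Put $W=2\nu M+c(E)$. The pure allocations give utilities $(W\pm\nu\Delta)/2$ in opposite orders, so $\mathrm{OPT}_{\rm sto}\ge W/2$.

Now consider an allocation with $b$ bad vertices. Its total utility is at most $W-\zeta b$. By expansion, the rarer type has at most $rb/h$ vertices. The allocation therefore differs from a pure one in at most $|E_0|(1+r/h)b$ goods. Its minimum utility is at most

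$$\frac W2-\max\Bigl\{\frac{\zeta b}2,\ \frac{\nu\Delta}2-\mu|E_0|\Bigl(1+\frac rh\Bigr)b\Bigr\}.$$

The maximum is $\Omega(\nu)$ uniformly in $b$, and $m\le2\nu|E_0|$. $\square$

## Small Improvements

Transferring a good involves two events: one agent gives it up and another receives it. We therefore study functions whose variables come in pairs.

Let $D$ be a finite set of pairs of variables. A *state* is an element of $(\{0,1\}^2)^D$. A pair is *split* if its value is $01$ or $10$. For a function $F$ on states and $S\subseteq D$, we write $F(S)$ for its value at the state that is $11$ on $S$ and $00$ elsewhere.

### No Deep Valleys

The next lemma shows that the expander phenomenon of Theorem 1 cannot occur for 2-substitutes functions.

**Lemma 3.** Let $d=|D|$ and $0<\gamma\le1$. Let $F$ be a 2-substitutes function on states that changes by at most 1 when one variable changes. Suppose that $F(\emptyset)=F(D)=0$ and

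$$F(S)\le-\gamma\min\{|S|,\,d-|S|\}\qquad(S\subseteq D).$$

Then $d=O(\gamma^{-6})$.

The idea is to take a nearly best small deviation from each of the two optimal states. After we close all other pairs, the two deviations differ in only one variable per split pair. Lemma 2 then forces a better deviation.

*Proof.* Put

$$t=\lceil40/\gamma\rceil,\qquad K=\lceil10t/\gamma\rceil,\qquad g(s)=3s-s^2/t.$$

Suppose for contradiction that $d\ge37K^2t^2$.

For a state $w$, let $\sigma(w)$, $c_0(w)$ and $c_1(w)$ count its split pairs, $00$-pairs and $11$-pairs. Call $w$ *low* if $c_1(w)\le c_0(w)$, and *high* if $c_0(w)\le c_1(w)$. Changing all split pairs to $00$, or to $11$, gives

$$F(w)\le\sigma(w)-\gamma c_1(w)\ \ (w\text{ low}),\qquad F(w)\le\sigma(w)-\gamma c_0(w)\ \ (w\text{ high}).\tag{1}$$

*Step 1: candidates.* A *low candidate* $(w,B)$ consists of a low state $w$ and a subset $B$ of its $11$-pairs. Its *core* is $B$ together with the split pairs. Its *support* is the set of pairs whose value is not $00$, and contains the core. High candidates are defined symmetrically, with $00$ and $11$ interchanged. The *score* of either kind of candidate is

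$$F(w)+\tfrac\gamma2|B|+g(\sigma(w)).$$

Any $t$ pairs form the core of a low candidate of score at least $t$: split those pairs, set the others to $00$, and take $B=\emptyset$.

By (1), a low candidate has score at most $4\sigma-\sigma^2/t-\gamma c_1/2\le4t-\gamma c_1/2$. Also $g\le9t/4$. Hence a low candidate of score at least $t$ satisfies

$$t/4\le\sigma(w)\le4t,\qquad c_1(w)\le6t/\gamma,\qquad|F(w)|\le5t.\tag{2}$$

In particular, its support has at most $K$ pairs. The symmetric statements hold for high candidates.

*Step 2: two compatible candidates.* We perform $18Kt^2$ rounds. In each round, we select a highest-scoring low candidate and a highest-scoring high candidate among those whose cores avoid all cores selected in earlier rounds. By induction, each round uses at most $2K$ pairs, at least $t$ pairs always remain, and all selected scores lie in $[t,4t]$.

Both sequences of scores are nonincreasing, and their total decrease is at most $6t$. Divide the rounds into $6t^2$ consecutive blocks of length $3K$. Within some block, each sequence decreases by at most $1/t$.

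The low cores in this block are pairwise disjoint, and so are the high cores. Thus each support meets at most $K$ cores of the opposite kind. This excludes at most $6K^2$ of the $9K^2$ choices of one low and one high candidate. We obtain a low candidate $(y,B)$ and a high candidate $(z,C)$ such that the core of each avoids the support of the other.

Let $P$ be the union of their cores. All of $P$ was available at the start of the block, so:

(∗) A low candidate with core inside $P$ scores at most $1/t$ more than $(y,B)$. A high candidate with core inside $P$ scores at most $1/t$ more than $(z,C)$.

By complementing all variables if necessary, assume that $\sigma(y)\ge\sigma(z)$.

*Step 3: an induced function.* The state $z$ is $11$ on the core of $(y,B)$, and $y$ is $00$ on the core of $(z,C)$. Let $I$ be the set of variables equal to 0 in the split pairs of $y$. Let $J$ be the set of variables equal to 1 in the split pairs of $z$. On $P$, we obtain $z$ from $y$ by raising exactly the variables in $I\cup J$. By (2), $|I|\ge|J|\ge10$.

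For $T\subseteq I\cup J$, let $\Omega(T)$ be the set of states that have no split pair outside $P$ and that, on $P$, equal $y$ with $T$ raised. Then $y\in\Omega(\emptyset)$, $z\in\Omega(I\cup J)$, and

$$\sigma(w)=\sigma(y)-|T\cap I|+|T\cap J|\qquad(w\in\Omega(T)).\tag{3}$$

Let $\bar g$ be the tangent line to $g$ at $\sigma(y)$. Its slope has absolute value at most 5, and $\bar g(s)-g(s)=(s-\sigma(y))^2/t$. Write $\|w\|$ for the number of variables equal to 1, and put

$$G_0(w)=F(w)+\bar g(\sigma(w)),\qquad G(w)=G_0(w)-\tau\|w\|,$$

where $\tau$ is chosen so that $G(y)=G(z)$. By (2), $|G_0(z)-G_0(y)|\le30t$ and $\|z\|-\|y\|\ge2d-4K\ge d$. Thus $|\tau|\le30t/d$. Define

$$H(T)=\max_{w\in\Omega(T)}G(w)-G(y).$$

By (3), $H$ is obtained from $F$ by fixing variables, adding affine functions, and closing the pairs outside $P$. Hence $H$ is 2-substitutes by Lemma 1. Moreover, $H(\emptyset)\ge0$ and $H(I\cup J)\ge0$.

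*Step 4: values on small sets.* We claim that

$$H(T)\le\frac6t-\frac\gamma2|T\cap I|\qquad(|T|\le2).\tag{4}$$

Let $w\in\Omega(T)$. Note that $\bar g(\sigma(w))\le g(\sigma(w))+4/t$.

- If $w$ is low, apply (∗) to $w$ with $B$ enlarged by the pairs that meet $T\cap I$. Put $w^*=y$ and $c=c_1(w)$.
- Otherwise $w$ is high. Apply (∗) to $w$ with $C$ enlarged by the pairs that meet $J\setminus T$. There are at least $8\ge|T\cap I|$ such pairs. Put $w^*=z$ and $c=c_0(w)$.

Since $g(\sigma(w^*))\le\bar g(\sigma(w^*))$, in both cases

$$G_0(w)-G_0(w^*)\le\frac5t-\frac\gamma2|T\cap I|.$$

Passing from $G_0$ to $G$ changes this difference by at most $|\tau|(2c+3K)$. If $c\le7K$, the change is at most $510Kt/d\le1/t$, as required.

If $c>7K$, the change is at most $90tc/d\le\gamma c/2$. In this case we instead use (1) and (2), which give

$$G_0(w)-G_0(w^*)\le(4t+2-\gamma c)+5t+5(4t+2)\le30t-\gamma c.$$

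Hence $G(w)-G(w^*)\le30t-\gamma c/2\le-5t$, which is below the right side of (4). Since $G(w^*)=G(y)$, the claim follows.

*Step 5: contradiction.* Apply Lemma 2 to $H$ with price $6/t-\gamma/2$ on $I$ and price $6/t$ on $J$. Its hypothesis holds by (4) and $H(\emptyset)\ge0$. Since (4) also gives $H(\emptyset)\le6/t$, we obtain

$$0\le H(I\cup J)\le\frac6t\bigl(1+|I|+|J|\bigr)-\frac\gamma2|I|\le\Bigl(\frac{18}t-\frac\gamma2\Bigr)|I|<0.$$

Therefore $d<37K^2t^2=O(\gamma^{-6})$. $\square$

### From Large Improvements to Small Ones

**Theorem 2.** For every $\varepsilon\in(0,1]$ there is a positive integer $R(\varepsilon)=O(\varepsilon^{-8})$ with the following property. Let $F$ be a 2-substitutes function on states with $F(\emptyset)=0$. Suppose that changing one variable of a pair $e$ changes $F$ by at most $\ell_e$. If $F(D)>\varepsilon\,\ell(D)$, then $F(S)>0$ for some $S\subseteq D$ with $|S|\le R(\varepsilon)$.

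*Proof.* Discard the pairs with $\ell_e=0$, which do not affect $F$. Let $D_j=\{e:2^{j-1}<\ell_e\le2^j\}$, and define

$$\varphi(k)=k-\tfrac12k^{41/42},\qquad\Phi(S)=\sum_j2^j\varphi(|S\cap D_j|).$$

For integers $k\ge0$ we have $k/2\le\varphi(k)\le k$. Choose a nonempty $Z\subseteq D$ maximizing $\rho=F(Z)/\Phi(Z)$. Then $\varepsilon/2<\rho\le4$. Put $d_j=|Z\cap D_j|$. We first bound each $d_j$.

Fix the pairs outside $Z$ at $00$. For each pair in $Z\cap D_j$, subtract from $F$ its first variable multiplied by $\rho2^j\varphi(d_j)/d_j$. The resulting function $F'$ satisfies $F'(\emptyset)=F'(Z)=0$. By the choice of $Z$, every $S\subseteq Z$ satisfies

$$F'(S)\le-\rho\sum_{j:\,d_j>0}2^j\,\Gamma_j(|S\cap D_j|),\qquad\text{where }\ \Gamma_j(k)=\tfrac12\bigl(k^{41/42}-k\,d_j^{-1/42}\bigr).$$

The function $\Gamma_j$ is concave and vanishes at $0$ and $d_j$. Evaluating it at $d_j/2$ and using $(2^{1/42}-1)/2\ge1/125$ gives

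$$\Gamma_j(k)\ge\tfrac1{125}\,d_j^{-1/42}\min\{k,d_j-k\}\qquad(0\le k\le d_j).$$

Fix $j$ with $d_j>0$. Close all pairs of $Z\setminus D_j$ in $F'$, and divide by $5\cdot2^j$. The result is 2-substitutes, changes by at most 1 per variable, and vanishes at $\emptyset$ and at $Z\cap D_j$. It satisfies the hypothesis of Lemma 3 with $\gamma=\varepsilon d_j^{-1/42}/1250$. Thus $d_j=O(\varepsilon^{-6}d_j^{1/7})$, and so $d_j\le d^*$ for an integer $d^*=O(\varepsilon^{-7})$.

Let $j^*$ be the largest index with $d_{j^*}>0$. Then $F(Z)=\rho\Phi(Z)>\varepsilon2^{j^*}/4$. Put $r=\lceil\log_2(16d^*/\varepsilon)\rceil$, and delete from $Z$ all classes $D_j$ with $j\le j^*-r$. This changes $F$ by at most $4d^*2^{j^*-r}\le\varepsilon2^{j^*}/4$. The remaining set has positive value and at most $rd^*=O(\varepsilon^{-8})$ pairs. $\square$

## Local Search Algorithm

We return to a market with 2-substitutes utilities. For allocations $\mathbf X$ and $\mathbf Z$, let $D$ be the set of goods whose owners differ, where "nobody" counts as an owner. For $S\subseteq D$, let $\mathbf X^S$ be obtained from $\mathbf X$ by giving the goods in $S$ to their owners in $\mathbf Z$. Write $\Delta_i(S)=u_i(X^S_i)-u_i(X_i)$.

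The passage from $\mathbf X$ to $\mathbf Z$ decomposes fractionally into small transfers.

**Lemma 4.** Suppose that $\mu_i=1$ for all $i$. Let $\alpha\in(0,1]$ and $R=R(\alpha/2)$. There are numbers $\lambda_S\ge0$, indexed by the nonempty $S\subseteq D$ with $|S|\le R$, such that

$$\sum_{S\ni e}\lambda_S=1\quad(e\in D),\qquad\sum_S\lambda_S\Delta_i(S)\ge\Delta_i(D)-\alpha|X_i\triangle Z_i|\quad(i\in N).$$

*Proof.* Otherwise, Farkas' lemma gives $y\in\mathbb R_+^N$ and $\omega\in\mathbb R^D$ such that $f(S)=\sum_iy_i\Delta_i(S)+\omega(S)$ satisfies

$$f(S)\le0\quad(|S|\le R),\qquad f(D)>\alpha\sum_iy_i|X_i\triangle Z_i|=\alpha\,\ell(D).\tag{5}$$

Here $\ell_e$ is the sum of the $y$-values of the old and new owners of $e$, with value 0 for nobody.

Taking $S=\{e\}$ shows that $\omega_e\le\ell_e$. Whenever $\omega_e<-\ell_e$, raise it to $-\ell_e$. This preserves (5), because removing such a good from a set still cannot decrease $f$. So we may assume $|\omega_e|\le\ell_e$.

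Give each $e\in D$ two variables. The first says that the old owner gives up $e$, and the second says that the new owner receives it. Let $F$ be the $y$-weighted sum of the resulting utility changes, plus $\omega_e$ times the first variable of each $e$. Every variable affects at most one agent, so $F$ is 2-substitutes by Lemma 1(a)–(c). It satisfies $F(S)=f(S)$, and a variable of $e$ changes it by at most $2\ell_e$. Theorem 2 with $\varepsilon=\alpha/2$ now contradicts (5). $\square$

**Theorem 3.** There is an absolute constant $C$ with the following property. Consider a market with 2-substitutes utilities. Suppose that some lottery gives each agent $i$ expected utility at least $v_i$ and at most $k_i$ goods in expectation. Then, for every $\varepsilon\in(0,1]$, there is an allocation $\mathbf X$ with

$$u_i(X_i)\ge v_i-\mu_i\bigl(\varepsilon k_i+C\varepsilon^{-9}\ln7n\bigr)\qquad(i\in N).$$

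For fixed $\varepsilon$, it can be found in deterministic polynomial time from the numbers $v_i,k_i,\mu_i$ and the value oracles. The lottery need not be known.

*Proof.* Scale each utility and its target so that $\mu_i=1$. Put $\alpha=\varepsilon/6$, $R=R(\alpha/2)$ and $\theta=\alpha/R$. For an allocation $\mathbf X$, define

$$P_i=\exp\bigl(\theta(v_i-u_i(X_i)-6\alpha k_i)\bigr),\qquad Q_i=\exp\bigl(2\alpha\theta(|X_i|-2k_i)\bigr),\qquad\Psi=\sum_{i\in N}(P_i+3Q_i).$$

---

**Algorithm 1:** Derandomization by local search

1. Start with the empty allocation.
2. Repeat $3m(m+2)$ times: among the allocations obtained by changing the owners of at most $R$ goods, move to one that minimizes $\Psi$.
3. Return the current allocation.

---

Each iteration examines $(m(n+1))^{O(R)}$ allocations. We compare its choice with the following random move. Draw $\mathbf Z$ from the lottery, take $\lambda$ from Lemma 4, and move to $\mathbf X^S$ with probability $\lambda_S/m$. With the remaining probability, stay at $\mathbf X$. This is well defined because $\sum_S\lambda_S\le m$.

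Fix an agent $i$, and write $x=|X_i|$, $k=k_i$ and $L=v_i-u_i(X_i)$. Primes denote values after the random move. Since $\mathbb E|X_i\triangle Z_i|\le x+k$, Lemma 4 gives

$$\mathbb E[L'-L]\le\frac{-L+\alpha(x+k)}m,\q\quad\mathbb E[x'-x]\le\frac{k-x}m.$$

Both $|L'-L|$ and $|x'-x|$ are at most $|X_i'\triangle X_i|$. This quantity is at most $R$ and has expectation at most $(x+k)/m$. Hence both increments have second moment at most $R(x+k)/m$.

We use $e^a\le1+a+a^2$ for $|a|\le1$, and $\ln a\le a-1$ for $a>0$. Since $\theta R=\alpha$,

$$\mathbb E[P_i'-P_i]\le\frac{P_i}m\,\theta\bigl(-L+2\alpha(x+k)\bigr)=\frac{P_i}m\ln\frac{Q_i}{P_i}\le\frac{Q_i-P_i}m.$$

Since $2\alpha\theta R\le1/3$,

$$\mathbb E[Q_i'-Q_i]\le\frac{Q_i}m\,2\alpha\theta\Bigl(k-x+\frac{x+k}3\Bigr)=\frac{2Q_i}{3m}\ln\frac1{Q_i}\le\frac{2(1-Q_i)}{3m}.$$

Summing gives $\mathbb E[\Psi'-\Psi]\le(2n-\Psi/3)/m$. The best move therefore satisfies

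$$\Psi'-6n\le\Bigl(1-\frac1{3m}\Bigr)(\Psi-6n).$$

Initially $\Psi\le4ne^m$, because $v_i\le m$. At termination, $\Psi\le6n+4ne^{-2}$. Evaluating $\Psi$ only to additive accuracy $1/(20m)$ adds at most $3/10$ to this bound, so polynomial precision suffices to reach $\Psi\le7n$.

In particular $P_i\le7n$ for every $i$. This means $v_i-u_i(X_i)\le\varepsilon k_i+\theta^{-1}\ln7n$, and $\theta^{-1}=O(\varepsilon^{-9})$. $\square$

If all $k_i$ are at most some $k\ge\ln7n$, taking $\varepsilon=((\ln7n)/k)^{1/10}$ bounds the loss of agent $i$ by $O(\mu_ik^{9/10}(\ln7n)^{1/10})$.

**Corollary 1.** Let $\mathcal U$ be a class of utility functions closed under renaming goods, taking direct sums, and adding nonnegative additive functions (possibly on new goods).

1. If every member of $\mathcal U$ is 2-substitutes, then every market with utilities in $\mathcal U$ satisfies
$$\mathrm{OPT}_{\rm sto}-\mathrm{OPT}_{\rm det}=O\bigl(\mu\,m^{9/10}(\ln7m)^{1/10}\bigr).$$
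2. Otherwise, there are arbitrarily large two-agent markets with utilities in $\mathcal U$ such that $\mathrm{OPT}_{\rm sto}-\mathrm{OPT}_{\rm det}=\Omega(\mu m)$.

*Proof.* Part 2 is Theorem 1. For part 1, the gap is always at most $\mathrm{OPT}_{\rm sto}\le\mu m/n$. We may therefore assume that $n\le m$ and $m\ge\ln7m$. Apply Theorem 3 with $v_i=\mathrm{OPT}_{\rm sto}$, $k_i=m$ and $\varepsilon=((\ln7m)/m)^{1/10}$. $\square$

### Weighted Matroid Parity

Theorem 2 also applies to the weighted form of the problem in Example 2.

> **Weighted matroid parity**
>
> **Instance** A matroid given by an independence oracle, a partition of its ground set into $d$ pairs, and a weight $w_e\ge0$ for each pair $e$.
>
> **Goal** Find a maximum-weight set of pairs whose union is independent.

**Corollary 2.** Weighted matroid parity has a polynomial-time approximation scheme.

*Proof.* Discard dependent pairs, and assume that the largest remaining weight $w_{\max}$ is positive. Round all weights down to multiples of $\varepsilon w_{\max}/d$. This loses at most an $\varepsilon$ fraction of the optimum.

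Give both elements of pair $e$ the weight $w_e$. For a set $T$ of elements, let $F(T)$ be the maximum weight of an independent subset of $T$, minus half the total weight of $T$. This is a matroid-additive function plus a linear one, so it is 2-substitutes. An element of pair $e$ changes it by at most $w_e/2$.

On the union of a feasible set $Y$ of pairs, $F$ equals $w(Y)$. Conversely, let $T$ be any union of pairs, and find a maximum-weight independent set $I\subseteq T$ greedily. A pair contributes $w_e$ to $F(T)$ if it lies in $I$, and at most 0 otherwise. Thus the pairs inside $I$ form a feasible solution of weight at least $F(T)$.

Start with $Y=\emptyset$. While adding or removing at most $R(\varepsilon)$ pairs in total increases $F$, make such a change and extract a feasible solution as above. Because of the rounding, there are at most $d^2/\varepsilon$ improvements.

Let $Y$ be the final solution and $Z$ an optimal one. Fix the pairs outside $Y\triangle Z$ at their common values, complement the variables of $Y\setminus Z$, and subtract $w(Y)$. Theorem 2 gives

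$$w(Z)-w(Y)\le\frac\varepsilon2\,w(Y\triangle Z)\le\varepsilon\,w(Z).$$

Hence $Y$ is a $(1-2\varepsilon)$-approximate solution for the original weights. $\square$

## Conclusion

Among classes closed under direct sums and additive terms, 2-substitutes is exactly the condition under which the max-min advantage of lotteries is sublinear in the number of goods. Under this condition, local search nearly matches any utility vector that a lottery can achieve, even though exact welfare maximization is intractable.

We do not claim that the exponent $9/10$ is tight, and the exponent in the running time is large. We also do not know whether the term $\ln7n$ in Theorem 3 is necessary, or whether the loss $\varepsilon\mu_ik_i$ can be replaced by $\varepsilon v_i$.
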